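# A faster method for weighted projections and semi-definite programs with rank-one measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study convex quadratic minimisation over positive semi-definite $m\times m$ matrices $X$, where the quadratic term depends only on $N\ge m$ rank-one measurements $b_i^TXb_i$. Given a bound on the trace of a solution, this covers the least squares problem of diffusion tensor imaging. It also covers linear semi-definite programs with rank-one or sparse constraints, such as the Max-Cut relaxation. Standard interior point methods solve about $\sqrt m$ Newton systems of order $N$ per digit of accuracy. We give a randomised method that factorises less often and works with low-rank updates in between.

With classical matrix multiplication, its expected cost per digit is $\tilde O(N^3)$, that of a single Newton system up to logarithms. For $N=O(m)$ and every matrix multiplication exponent $\omega>2$, the cost is $\tilde O(m^{\omega+1/(2\omega-2)})$ instead of $\tilde O(m^{\omega+1/2})$. With rectangular multiplication and the recently announced bound $\omega\le 9/4$, it is $m^{21/8+o(1)}$ instead of $m^{11/4+o(1)}$. Operations are counted in exact real arithmetic, with a spectral decomposition charged as $\tilde O(m^\omega)$.

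**Mathematics subject classification:** 90C22, 90C51, 68Q25.

**Keywords:** semi-definite, interior point, projection, low-rank update, Max-Cut.

## 1. Introduction

Let $\mathcal S_m$ denote the symmetric $m\times m$ matrices. Given $b_1,\dots,b_N\in\mathbb R^m$ with $N\ge m$, define
$$\mathbf BX:=(b_i^TXb_i)_{i=1}^N,\qquad \mathbf B^*u=\sum_i u_i\,b_ib_i^T .$$
For a positive semi-definite $Q\in\mathcal S_N$, set $\mathbf M:=\mathbf B^*Q\mathbf B$. Given $C\in\mathcal S_m$, we consider
$$\min_{X\succeq0}\ q(X),\qquad q(X):=\tfrac12\langle X,\mathbf MX\rangle-\langle C,X\rangle. \tag{Q}$$
The operator $\mathbf M$ may be singular.

With $Q=I$ and $C=\mathbf B^*c$, this is the weighted projection
$$\min_{X\succeq0}\|\mathbf BX-c\|. \tag{P}$$
In diffusion tensor imaging, the $b_i$ are the gradient directions [17]. Penalising constraints also turns linear semi-definite programs into instances of (Q). The choice $b_i=e_i$ gives the Max-Cut relaxation [6].

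Valkonen [17] showed that, for invertible $\mathbf M$, the scalings of primal-dual interior point methods can be omitted. The price is a factor $\kappa^2$ in the iteration count, where $\kappa$ is the condition number of $\mathbf M$. He identified the Newton system as the bottleneck for large problems. This suggests asking how rarely one can scale and factorise without paying for $\kappa$, and how cheap the steps in between can be made.

For rank-one measurements, the Newton system reduces to one of order $N$, built from the entrywise square of a Gram matrix. Short-step methods [13] therefore need $\tilde O(\sqrt m\,N^\omega)$ operations per digit, where $\omega$ is the matrix multiplication exponent. For the Max-Cut relaxation, the bound $\tilde O(m^{\omega+1/2})$ thus goes back to the methods of the 1990s [9, 13]. We know of no better high-accuracy bound.

In linear programming, the factor $\sqrt m$ is removed by low-rank updates of the Newton matrix [4]. Such updates also help for dense semi-definite programs [10, 11], and for rank-one constraints when $N\gg m$ [12]. However, a rank-one change of the scaling can alter the Newton matrix by rank $m$, which is a complete change when $N=O(m)$. For $\Theta(m)$ constraints, Song and Zhang [15] obtain the exponent $3.25$ for general dense data and about $2.9$ for general sparse data, using $\omega\le9/4$. Both exceed the exponent $2.75$ that short steps then give for the problems considered here.

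We improve on $m^{\omega+1/2}$ for every $\omega>2$. For $N=O(m)$, the exponents of $m$ in the cost per digit are as follows.

| Matrix multiplication | Short steps | This paper |
|---|---|---|
| classical | $3.5$ | $3$ |
| $\omega<2.372$ [1] | $2.872$ | $2.737$ |
| $\omega\le9/4$ [14], with [5] | $2.75$ | $2.625$ |

For general $N$, we obtain $\tilde O(N^3)$ with classical multiplication. When $N\gg m$ and fast multiplication is used, the bounds of [10, 12, 15] can be better than ours.

The method replaces the centring condition by an equation that is linear up to exponential terms. If the gap decreases by a fraction of order $\sqrt{\nu/m}$, these terms have numerical rank $O(\nu)$. The equation is then solved by $\tilde O(\nu)$ unscaled steps that share one factorisation.

Several ingredients have precedents.

- First-order steps between rare preconditioner computations appear in [3].
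- The closest work in spirit is [18], which reduces a long step for linear programming to a fixed-point equation solved in nearly quadratic time.
- Song and Zhang [15] use the fact that few eigenvalues change substantially over several short steps.
- Our iteration is of matrix exponentiated gradient type [16], implemented with randomised range finding [8] or low-rank updates of matrix functions [2].

Section 2 introduces the equation and its residual. Section 3 shows that its solution stays near the central path. Section 4 gives the method and its complexity, and Section 5 treats initialisation and applications.

## 2. Optimality conditions and search directions

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $\|\cdot\|_2$ for the spectral norm. The notation $\tilde O$ hides powers of $\log(2N)$ only.

Real arithmetic, comparisons, square roots, and uniform or Gaussian samples have unit cost. We fix $\omega\in(2,3]$ such that matrices of order $k$ can be multiplied, and hence inverted, in $O(k^\omega)$ operations. As is customary, a spectral decomposition in $\mathcal S_m$ is charged $\tilde O(m^\omega)$. We use it only for scaling and for testing membership in a neighbourhood.

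Let $L:=\{(X,S)\in\mathcal S_m^2\mid \mathbf MX-S=C\}$. Since $\mathbf M\succeq0$,
$$\langle X-X',S-S'\rangle\ge0\qquad\text{for }(X,S),(X',S')\in L. \tag{2.1}$$
If $(X,S)\in L$ and $X,S\succeq0$, convexity gives
$$q(X)\le q(X')+\langle X,S\rangle\qquad\text{for all }X'\succeq0. \tag{2.2}$$

Fix the constants
$$\Lambda:=\log(100m),\qquad \epsilon:=\frac1{60\Lambda},\qquad a:=e^{-47\Lambda}.$$
For $Y\in\mathcal S_m$, put $E_\pm:=ae^{\pm Y}$, and
$$X(Y):=I+\epsilon Y+E_+,\qquad S(Y):=I-\epsilon Y+E_-,$$
$$W:=E_++E_-,\qquad Z:=X(Y)-S(Y).$$
We denote the corresponding scalar functions by $x(y)$, $s(y)$ and $w(y)$.

For $|\epsilon y|\le3/4$, the point $(x,s)$ is almost on the line $x+s=2$. This is the Newton linearisation of $xs=1$. Beyond that range the exponentials take over, and one coordinate can grow to order $m$ while the other stays positive. In place of $XS=I$, we ask that $(X(Y),S(Y))\in L$.

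**Lemma 2.1.** *There exists $Y^*\in\mathcal S_m$ with $(X(Y^*),S(Y^*))\in L$.*

*Proof.* Both $x$ and $-s$ are increasing bijections of $\mathbb R$. Hence there is a differentiable convex function $\psi$ with $\psi'(x(y))=-s(y)$, and $\psi(t)/|t|\to\infty$ as $|t|\to\infty$. As $q$ is convex, $q+\operatorname{tr}\psi$ has a minimiser over $\mathcal S_m$, which we may write as $X(Y^*)$. The gradient there is $\mathbf MX(Y^*)-C-S(Y^*)=0$. ∎

A star will indicate evaluation at $Y^*$. Our search direction is the negative of the residual
$$F(Y):=(\mathbf I+\mathbf M)^{-1}\big(\mathbf MX(Y)-S(Y)-C\big).$$
Observe that $(X(Y)-F,\,S(Y)+F)\in L$.

Let $G:=\mathbf B\mathbf B^*$, whose entries are $(b_i^Tb_j)^2$. Then
$$\mathbf T:=(\mathbf I+\mathbf M)^{-1}\mathbf M=\mathbf B^*J\mathbf B,\qquad J:=(I+QG)^{-1}Q,$$
and $0\preceq\mathbf T\preceq\mathbf I$. Expanding the residual gives
$$F=F_0+\epsilon Y+\mathbf TE_+-(\mathbf I-\mathbf T)E_-,\qquad F_0:=\mathbf T(2I+C)-I-C. \tag{2.3}$$
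Both $J$ and $F_0$ can be computed in $O(N^\omega)$ operations.

The convex function $H(Y):=\operatorname{tr}W+\epsilon\|Y\|^2$ has gradient $Z$. We measure progress by
$$D(Y):=H(Y)-H(Y^*)-\langle Z^*,Y-Y^*\rangle .$$

**Lemma 2.2.** *For all $Y,\Delta\in\mathcal S_m$ with $\|\Delta\|_2\le1$,*
$$\langle F,Z-Z^*\rangle\ge\|F\|^2+\epsilon D(Y), \tag{2.4}$$
$$D(Y+\Delta)\le D(Y)+\langle Z-Z^*,\Delta\rangle+\operatorname{tr}\big((W+\epsilon I)\Delta^2\big), \tag{2.5}$$
$$\epsilon\|Y-Y^*\|^2\le D(Y),\qquad \operatorname{tr}W\le2D(Y)+1.4\operatorname{tr}W^*. \tag{2.6}$$

*Proof.* Write $\delta Y:=Y-Y^*$, and similarly for the other quantities. We have $D=D_++D_-+\epsilon\|\delta Y\|^2$, where
$$D_\pm:=\operatorname{tr}\delta E_\pm\mp\langle E_\pm^*,\delta Y\rangle .$$
Convexity of $\operatorname{tr}\exp$ gives $0\le D_\pm\le\pm\langle\delta E_\pm,\delta Y\rangle$. In particular, the first part of (2.6) holds.

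The tangent inequality for $\operatorname{tr}\exp$ at $\pm Y^*$, evaluated at $\pm Y-(\log2)I$, gives
$$D_\pm\ge\tfrac12\operatorname{tr}E_\pm-(\log2)\operatorname{tr}E_\pm^* .$$
Adding these two inequalities proves the second part of (2.6).

The eigenvalues $\lambda_i$ of $e^Ye^{-Y^*}$ are positive, so
$$-\langle\delta E_+,\delta E_-\rangle=a^2\sum_i(\lambda_i+\lambda_i^{-1}-2)\ge0 .$$
Therefore
$$-\langle\delta X,\delta S\rangle=\langle\epsilon\,\delta Y+\delta E_+,\ \epsilon\,\delta Y-\delta E_-\rangle\ge\epsilon D .$$
By (2.1), $\langle\delta X-F,\delta S+F\rangle\ge0$. Expanding this proves (2.4).

Finally, (2.5) follows from the Golden–Thompson inequality $\operatorname{tr}e^{\pm(Y+\Delta)}\le\operatorname{tr}(e^{\pm Y}e^{\pm\Delta})$, together with $e^{\pm\Delta}\preceq I\pm\Delta+\Delta^2$. ∎

## 3. Neighbourhoods of the central path

Fix an integer $1\le\nu\le m$. For $X,S\succ0$ and $\mu>0$, let $v_i:=\sqrt{\lambda_i(XS)/\mu}$. We define
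$$\mathcal N_\nu(\mu):=\Big\{(X,S)\in L\ \Big|\ X,S\succ0,\ \ \min_iv_i\ge0.59,\ \ \sum_i(v_i-1)^2\le\nu\Big\}.$$
On this set, $\langle X,S\rangle=\mu\|v\|^2\le4m\mu$.

Given $(X,S)\in\mathcal N_\nu(\mu)$, our next target is
$$\mu^+:=\frac{\mu}{(1+\tau)^2},\qquad \tau:=\frac1{50}\sqrt{\frac\nu m}.$$
We first apply the Nesterov–Todd scaling [13]. Decompose $X^{1/2}SX^{1/2}=U\Sigma^2U^T$, with $U$ orthogonal and $\Sigma$ positive diagonal. Put $P:=X^{1/2}U\Sigma^{-1/2}$, and substitute
$$X=\sqrt{\mu^+}\,P\widetilde XP^T,\qquad S=\sqrt{\mu^+}\,P^{-T}\widetilde SP^{-1}. \tag{3.1}$$

The new variables belong to a problem of the same form, with vectors $P^Tb_i$, the same $Q$, and linear term $P^TCP/\sqrt{\mu^+}$. The set $\mathcal N_\nu(\mu^+)$ becomes $\mathcal N_\nu(1)$. The current pair becomes $(V,V)$, where $V=(1+\tau)\operatorname{diag}(v)$. Since $\|V-I\|\le(1+\tau)\sqrt\nu+\tau\sqrt m$, the scaled problem satisfies
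$$(V,V)\in L,\qquad V\succeq0.59I,\qquad \|V-I\|\le1.04\sqrt\nu. \tag{A}$$
We assume (A) from here to the end of Lemma 4.2.

**Proposition 3.1.** *We have*
$$\|\epsilon Y^*\|^2+0.34\operatorname{tr}W^*\le1.1\nu,\qquad\|Y^*\|_2\le48\Lambda. \tag{3.2}$$
*Moreover $X^*,S^*\succeq0.2I$, and the numbers $v_i^*:=\sqrt{\lambda_i(X^*S^*)}$ satisfy $v_i^*\ge0.6$ and $\sum_i(v_i^*-1)^2\le0.81\nu$.*

*Proof.* With $z:=\epsilon y$, we have $-(x-1)(s-1)=z^2+2az\sinh y-a^2$. If $|z|\ge3/4$, then $2az\sinh y\ge\frac34(w-2a)$. If $|z|<3/4$, then $|y|<45\Lambda$, so $w\le2e^{-2\Lambda}$. In both cases,
$$-(x-1)(s-1)\ge z^2+\tfrac34w-2e^{-2\Lambda}. \tag{3.3}$$

Apply (2.1) to $(X^*,S^*)$ and $(V,V)$. As $X^*+S^*=2I+W^*$, we get
$$-\langle X^*-I,S^*-I\rangle\le\|V-I\|^2-\langle V-I,W^*\rangle\le1.0816\nu+0.41\operatorname{tr}W^* .$$
Sum (3.3) over the eigenvalues of $Y^*$, and use $2me^{-2\Lambda}\le0.001\nu$. This yields the first part of (3.2). The second follows from $ae^{\|Y^*\|_2}\le\operatorname{tr}W^*\le3.3m\le e^\Lambda$.

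Every eigenvalue of $Y^*$ thus has $|z|\le0.8$. Hence $x,s\ge0.2$ and $xs\ge1-z^2\ge0.36$. If $xs\le1$, then
$$(1-\sqrt{xs})^2\le\big(1-\sqrt{1-z^2}\big)^2\le z^2/4 .$$
If $xs>1$, then (3.3) gives
$$(\sqrt{xs}-1)^2\le xs-1=w+(x-1)(s-1)\le w/4+2e^{-2\Lambda}.$$
Consequently
$$\sum_i(v_i^*-1)^2\le\tfrac14\big(\|\epsilon Y^*\|^2+\operatorname{tr}W^*\big)+0.001\nu\le\frac{1.1\nu}{4\cdot0.34}+0.001\nu\le0.81\nu .\qquad∎$$

We next bound the quantities that the iteration will meet. Set
$$K:=7000\Lambda\nu,\qquad\Omega:=\{Y\mid D(Y)\le3000\Lambda\nu\}.$$
Note that $K\le e^{3\Lambda}$ and $1/\epsilon\le e^{2\Lambda}$.

**Lemma 3.1.** *We have $D(0)\le300\Lambda\nu$. For $Y\in\Omega$,*
$$\operatorname{tr}W+1\le K,\qquad\|F\|\le\|Z-Z^*\|\le K,\qquad\|Y\|_2\le50\Lambda,\qquad\|\epsilon Y\|\le9\sqrt\nu .$$

*Proof.* As $H(0)\le H(Y^*)$, (3.2) gives
$$D(0)\le\langle Z^*,Y^*\rangle\le48\Lambda\operatorname{tr}W^*+2\epsilon\|Y^*\|^2\le(159+132)\Lambda\nu .$$
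On $\Omega$, (2.6) gives $\operatorname{tr}W\le6002\Lambda\nu$ and $\|\epsilon(Y-Y^*)\|^2\le50\nu$. Together with (3.2), these bound $\operatorname{tr}W$ and $\|\epsilon Y\|$ as claimed. They also give
$$\|Z-Z^*\|\le\operatorname{tr}W+\operatorname{tr}W^*+2\sqrt{50\nu}\le K .$$
The bound on $\|F\|$ follows from (2.4), and the bound on $\|Y\|_2$ from $ae^{\|Y\|_2}\le K$. ∎

To evaluate exponentials, we use the Taylor polynomial $p$ of $\exp$ of degree $2\lceil185\Lambda\rceil$. Having even degree, it is positive on $\mathbb R$. The remainder formula gives
$$|p(y)-e^y|\le e^{-320\Lambda}\qquad\text{for }|y|\le50\Lambda. \tag{3.4}$$
We write $\bar E_\pm:=a\,p(\pm Y)$ and $\bar W:=\bar E_++\bar E_-$.

**Lemma 3.2.** *Suppose $D(Y)\le e^{-12\Lambda}$, and set*
$$X^+:=(\mathbf I-\mathbf T)(2I+\bar W+C),\qquad S^+:=2I+\bar W-X^+. \tag{3.5}$$
*Then $(X^+,S^+)\in\mathcal N_\nu(1)$.*

*Proof.* Since $\mathbf I-\mathbf T=(\mathbf I+\mathbf M)^{-1}$, the pair lies in $L$. By (2.1),
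$$\|X^+-X^*\|^2+\|S^+-S^*\|^2\le\|\bar W-W^*\|^2 .$$
The function $w$ is $K$-Lipschitz on the interval spanned by the spectra of $Y$ and $Y^*$. Scalar Lipschitz constants carry over to symmetric matrices in the Frobenius norm. Hence
$$\|W-W^*\|\le K\sqrt{D/\epsilon}\le e^{-2\Lambda},$$
and (3.4) gives $\|\bar W-W^*\|\le2e^{-2\Lambda}$.

Put $\eta:=10^{-3}m^{-2}$. As $X^*,S^*\succeq0.2I$, we obtain $(1-\eta)X^*\preceq X^+\preceq(1+\eta)X^*$, and likewise for $S^+$. The ordered eigenvalues of $XS$ are monotone in each factor, so $|v_i^+-v_i^*|\le\eta v_i^*$. Since $\|v^*\|\le2\sqrt m$, the claim follows from Proposition 3.1. ∎

## 4. The method and its convergence

We give two ways of reaching $D(Y)\le e^{-12\Lambda}$. Both start from $Y=0$ and take
$$n:=\lceil512K\Lambda/\epsilon\rceil=O(\nu\Lambda^3)$$
steps. Note that $n\le e^{7\Lambda}$.

Both rely on the following consequence of the rank-one structure. Let $B$ be the $N\times m$ matrix with rows $b_i^T$, and let $R,R'$ have $m$ rows and equally many columns. Then
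$$(\mathbf B^*u)R=B^T\operatorname{diag}(u)BR,\qquad\mathbf B(R'R^T)=\operatorname{diag}\big((BR')(BR)^T\big). \tag{4.1}$$
The last expression needs only row-wise inner products.

Let $\mathsf T(\nu)\ge N^2+\nu^\omega$ bound the cost of any matrix product in which two dimensions are at most $N$ and the third is at most $\nu$.

**Low-rank steps.** Put $r:=1296\nu$. For each sign, draw a standard Gaussian $m\times(2r+1)$ matrix $\Xi$, and compute $R:=\bar E_\pm\Xi$. Let $\hat E_\pm$ be the symmetric part of
$$R(R^TR)^{-1}(\bar E_\pm R)^T .$$
If $2r+1>m$, simply take $\hat E_\pm:=\bar E_\pm$. Let $\hat F$ be (2.3) with $\hat E_\pm$ in place of $E_\pm$, and update
$$Y\leftarrow Y-\hat F/(4K).$$

**Lemma 4.1.** *After $n$ low-rank steps, $D(Y)\le e^{-12\Lambda}$ with probability at least $1/2$. Given $J$ and $F_0$, each step costs $\tilde O(\mathsf T(\nu))$.*

*Proof.* We use [8, Theorem 10.5] with oversampling $r+1$. It states that if $A$ has singular values $\sigma_1\ge\sigma_2\ge\dots$, and $\Pi$ is the orthogonal projector onto the range of $A\Xi$, then
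$$\mathbb E\|A-\Pi A\|\le\sqrt2\,\Big(\sum_{j>r}\sigma_j^2\Big)^{1/2}.$$

Let $Y\in\Omega$. As $\|\epsilon Y\|^2\le81\nu$, at most $r$ eigenvalues of $Y$ exceed $15\Lambda=1/(4\epsilon)$ in absolute value. By (3.4), all but $r$ eigenvalues of $\bar E_\pm$ are therefore at most $2e^{-32\Lambda}$. Symmetrisation does not increase the error, so $\mathbb E\|\hat E_\pm-\bar E_\pm\|\le e^{-31\Lambda}$. By Markov's inequality, (2.3) and (3.4),
$$\|\hat F-F\|\le\xi:=e^{-19\Lambda} \tag{4.2}$$
except with probability $2e^{-11\Lambda}$.

When (4.2) holds, the step has norm at most one. Then (2.4), (2.5) and Lemma 3.1 give
$$D(Y^+)\le D-\frac{\|F\|^2+\epsilon D-\xi K}{4K}+\frac{2\|F\|^2+2\xi^2}{16K}\le\Big(1-\frac\epsilon{4K}\Big)D+\xi .$$
We have $4K\xi/\epsilon\le e^{-13\Lambda}$. By induction, the iterates stay in $\Omega$ as long as (4.2) holds, and the last one satisfies
$$D\le e^{-16\Lambda}K+e^{-13\Lambda}\le e^{-12\Lambda}.$$
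The total probability of failure is at most $2ne^{-11\Lambda}<1/2$.

For the cost, store $Y=Y_0+\mathbf B^*u$, with $Y_0$ an explicit matrix and $u\in\mathbb R^N$. By (4.1) and Horner's rule, applying $\bar E_\pm$ to $O(\nu)$ vectors costs $O(\Lambda\mathsf T(\nu))$. We thus obtain $\hat E_\pm$ in factored form with $O(\nu)$ columns. From the factors we compute $J\mathbf B(\hat E_++\hat E_-)$ and the explicit matrix $\hat E_-$ in $O(\mathsf T(\nu))$ operations. By (2.3), these suffice to update $u$ and $Y_0$. ∎

With classical multiplication, it is better to take $\nu=m$ and to move along one column of the residual at a time. For this, we split the residual into symmetric pieces of low rank, adapted to the spectrum of $Y$.

Let $h$ be the least odd integer with $h\ge10\Lambda(50\Lambda)^4$. For $|y|,|y'|\le50\Lambda$, define
$$\varphi(y,y'):=\Pr\Big[\operatorname{Binomial}\Big(h,\ \tfrac12+\frac{y^2-y'^2}{2(50\Lambda)^2}\Big)>\tfrac h2\Big].$$
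This is a polynomial $\sum_{k,l\le2h}\varphi_{kl}\,y^ky'^l$. On the stated square it takes values in $[0,1]$, and $\varphi(y,y')+\varphi(y',y)=1$.

**Row steps.** Let $\bar F$ be (2.3) with $\bar E_\pm$ in place of $E_\pm$, and put $f_i:=\bar Fe_i$. Draw an $m\times\ell$ matrix $\Xi$ with independent $N(0,1/\ell)$ entries, where $\ell=O(\Lambda)$ is chosen below. Set
$$\pi_i:=8\big(2+\bar W_{ii}+2\|\Xi^Tf_i\|^2\big),\qquad\pi:=\sum_i\pi_i .$$
Choose $i$ with probability $\pi_i/\pi$, and update
$$Y\leftarrow Y-\frac{\Delta_i}{\pi_i},\qquad \Delta_i:=\sum_{k,l}\varphi_{kl}\big(Y^ke_if_i^TY^l+Y^lf_ie_i^TY^k\big).$$

**Lemma 4.2.** *Let $\nu=m$. After $n$ row steps, $D(Y)\le e^{-12\Lambda}$ with probability at least $1/2$. Given $J$ and $F_0$, each step costs $\tilde O(N^2)$.*

*Proof.* Let $Y\in\Omega$ have eigenvalues $y_j$. Put $\gamma_j:=w(y_j)+\epsilon\in[\epsilon,K]$ and $\varphi^{jk}:=\varphi(y_j,y_k)$. We claim that
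$$\varphi^{jk}\gamma_k\le3\gamma_j. \tag{4.3}$$
If $y_k^2<y_j^2+1$, then $|y_k|\le|y_j|+1$, so $\gamma_k\le3\gamma_j$. Otherwise, Hoeffding's inequality gives $\varphi^{jk}\le e^{-5\Lambda}\le\epsilon/K$. This proves (4.3).

Let $\alpha$ and $\beta$ be the coordinate vectors of $e_i$ and $f_i$ in an eigenbasis of $Y$. In that basis,
$$(\Delta_i)_{jk}=\varphi^{jk}\alpha_j\beta_k+\varphi^{kj}\alpha_k\beta_j .$$
Since $\sum_ie_if_i^T=\bar F$ and $\varphi^{jk}+\varphi^{kj}=1$, we get $\sum_i\Delta_i=\bar F$. Convexity of the square gives
$$(\Delta_i)_{jk}^2\le\varphi^{jk}\alpha_j^2\beta_k^2+\varphi^{kj}\alpha_k^2\beta_j^2 .$$
Hence $\|\Delta_i\|^2\le2\|f_i\|^2$. By (4.3), we also have
$$\operatorname{tr}\big((W+\epsilon I)\Delta_i^2\big)\le\sum_{j,k}(\gamma_j+\gamma_k)\varphi^{jk}\alpha_j^2\beta_k^2\le4(W_{ii}+\epsilon)\|f_i\|^2. \tag{4.4}$$

Call $\Xi$ *good* if $\frac12\|f_i\|^2\le\|\Xi^Tf_i\|^2\le2\|f_i\|^2$ for all $i$. By the tail bound for the $\chi^2$ distribution, we can choose $\ell=O(\Lambda)$ so that this fails with probability at most $e^{-10\Lambda}$. For good $\Xi$,
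$$\pi_i\ge8\big(1+W_{ii}+\epsilon+\|f_i\|^2\big),\qquad 8\le\pi\le32\big(K+\|\bar F\|^2\big).$$
In particular, every possible step has norm at most one.

By (3.4), $\|\bar F-F\|\le\xi:=e^{-300\Lambda}$. Thus (2.4) and Lemma 3.1 give
$$\langle\bar F,Z-Z^*\rangle\ge\|\bar F\|^2+\epsilon D-4\xi K .$$
Take the expectation over $i$ in (2.5), and use (4.4). For good $\Xi$, we obtain
$$\mathbb E\,D(Y^+)\le D-\frac{\frac12\|\bar F\|^2+\epsilon D}{32(K+\|\bar F\|^2)}+\xi K\le\Big(1-\frac\epsilon{32K}\Big)D+\xi K. \tag{4.5}$$
The last inequality holds because $\epsilon D/K\le1/2$.

Freeze the process as soon as it leaves $\Omega$ or draws a matrix $\Xi$ that is not good. By (4.5), its expected value of $D$ after $n$ steps is at most $300\Lambda m+1$. It therefore leaves $\Omega$ with probability at most $1/9$. It draws a bad $\Xi$ with probability at most $e^{-3\Lambda}$.

Let $\mathcal G$ be the event that neither happens. Iterating (4.5) gives
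$$\mathbb E[D\,\mathbf 1_{\mathcal G}]\le e^{-16\Lambda}K+n\xi K\le2e^{-13\Lambda}$$
at the last step. So $\mathcal G$ and $D>e^{-12\Lambda}$ occur together with probability at most $1/50$. The three failure probabilities sum to less than $1/2$.

For the cost, maintain $Y$, $\bar E_\pm$ and $J\mathbf B\bar W$ explicitly. Their initial values cost $O(N^2)$. By (4.1), multiplying $\bar F$ by a vector costs $O(Nm)$. The weights are computed from $\bar F\Xi$, and $f_i$ needs one more product.

The step $\Delta$ has a factorisation with $\tilde O(1)$ columns, obtained from the vectors $Y^ke_i$ and $Y^lf_i$. The identity
$$(Y+\Delta)^j-Y^j=\sum_{k+l=j-1}(Y+\Delta)^k\Delta\,Y^l$$
then gives factorisations of the changes in $\bar E_\pm$, again with $\tilde O(1)$ columns, in $\tilde O(m^2)$ operations. Finally, (4.1) updates $\mathbf B\bar W$ in $\tilde O(Nm)$ operations, and multiplication by $J$ costs $O(N^2)$. ∎

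We now collect the steps.

**Algorithm 4.1.** The input consists of $\nu$, a pair $(X,S)\in\mathcal N_\nu(\mu_0)$, and $\rho\in(0,1/2]$. Set $\mu:=\mu_0$.

1. Compute $\mu^+$ and the scaling (3.1). For the scaled problem, compute $J$ and $F_0$.
2. Starting from $Y=0$, take $n$ low-rank steps. Alternatively, if $\nu=m$, take $n$ row steps.
3. Compute $(X^+,S^+)$ from (3.5). If it is not in $\mathcal N_\nu(1)$, return to Step 2.
4. Transform $(X^+,S^+)$ back by (3.1), take it as the new $(X,S)$, and set $\mu:=\mu^+$. Stop if $\mu\le\rho\mu_0$, and otherwise go to Step 1.

**Theorem 4.1.** *Let $N\ge m$ and $Q\succeq0$, and let the input be as in Algorithm 4.1. Almost surely, the algorithm returns $(X,S)\in L$ with $X,S\succ0$ and $\langle X,S\rangle\le4m\rho\mu_0$. It performs $O(\sqrt{m/\nu}\,\log\rho^{-1})$ scalings. Its expected number of operations is*
$$\tilde O\Big(\sqrt{m/\nu}\,\big(N^\omega+\nu\,\mathsf T(\nu)\big)\log\rho^{-1}\Big)\quad\text{with low-rank steps}, \tag{4.6}$$
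$$\tilde O\big((N^\omega+mN^2)\log\rho^{-1}\big)\quad\text{with }\nu=m\text{ and row steps}. \tag{4.7}$$

*Proof.* The test in Step 3 keeps $(X,S)$ in $\mathcal N_\nu(\mu)$, so (A) holds after every scaling. By Lemmas 3.2, 4.1 and 4.2, each attempt passes the test with probability at least $1/2$. Each accepted attempt divides $\mu$ by $(1+\tau)^2$, which bounds the number of scalings. Steps 1, 3 and 4 cost $\tilde O(N^\omega)$. Step 2 consists of $n=\tilde O(\nu)$ steps, whose cost is given in Lemmas 4.1 and 4.2. ∎

Let $\mathcal C(m,N)$ be the least coefficient of $\log\rho^{-1}$ in (4.6) and (4.7), over all choices of $\nu$.

**Corollary 4.1.** *The following bounds hold.*

1. *With classical multiplication, $\mathcal C=\tilde O(N^3)$.*
2. *If $N=O(m)$, then $\mathcal C=\tilde O(m^{\omega+1/(2\omega-2)})$.*
3. *If $N=O(m)$ and $\omega\le2.29$, then $\mathcal C\le m^{(\omega+3)/2+o(1)}$. If every $\omega>9/4$ is admissible, as announced in [14], then $\mathcal C\le m^{21/8+o(1)}$.*

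*Proof.* The first claim is (4.7) with $\omega=3$.

Splitting into blocks of order $\nu$ gives $\mathsf T(\nu)=O(N^2\nu^{\omega-2})$. The second claim is then (4.6) with $\nu=\lceil m^{(\omega-2)/(\omega-1)}\rceil$.

By [5], a product whose dimensions are $N$, $N$ and at most $N^{0.294}$, in any order, costs $N^{2+o(1)}$. The third claim is (4.6) with $\nu=\lceil m^{\omega-2}\rceil$. ∎

## 5. Initialisation and applications

A bound on the trace removes the need for a starting point. By rescaling, we may take this bound to be one. Put $\Gamma:=\operatorname{tr}(QG)+\|C\|$, which bounds the sum of $\|C\|$ and the operator norm of $\mathbf M$. We exclude the trivial case $\Gamma=0$.

**Corollary 5.1.** *Let $\varepsilon\in(0,1/2]$, and let $q^*$ be the minimum of $q$ over $\{X\succeq0\mid\operatorname{tr}X\le1\}$. A point of this set with $q(X)\le q^*+\varepsilon\Gamma$ can be found in $\tilde O(\mathcal C\log\varepsilon^{-1})$ expected operations.*

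*Proof.* For $X'\in\mathcal S_{m+1}$ with leading block $X$, put
$$q'(X'):=q(X)+\tfrac\lambda2(\operatorname{tr}X'-1)^2,\qquad\lambda:=5\Gamma/\varepsilon .$$
Up to a constant, this has the form (Q), with the $m+1$ coordinate vectors as additional measurements.

At $X'=\frac2{m+1}I$, the gradient $S'$ differs from $\lambda I$ by at most $2\Gamma$ in norm. For $\mu_0:=2\lambda/(m+1)$, we therefore have
$$\sum_i(v_i-1)^2\le\sum_i(v_i^2-1)^2\le0.16 .$$
So $(X',S')\in\mathcal N_\nu(\mu_0)$ for every $\nu$. Theorem 4.1 with $\rho=\varepsilon^2/80$, together with (2.2), yields $X'\succ0$ with $q'(X')\le q^*+\varepsilon\Gamma/2$.

Let $t:=\operatorname{tr}X'$. If $t\le1$, return $X$. Otherwise return $X/t$. In that case, convexity, $q(0)=0$ and $q(X)\ge-\Gamma t$ give
$$q(X/t)\le q(X)/t\le q(X)+(t-1)\Gamma\le q'(X')+\Gamma^2/(2\lambda)\le q^*+\varepsilon\Gamma .\qquad∎$$

**Remark 5.1** (Weighted projections). If the $b_i$ span $\mathbb R^m$, a trace bound for (P) is available from the data. A solution satisfies $\|\mathbf BX\|\le\|c\|$, because $\mathbf BX$ is the projection of $c$ onto a convex cone. Hence
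$$\operatorname{tr}X\le\sqrt N\,\|c\|\Big/\lambda_{\min}\Big(\sum_ib_ib_i^T\Big).$$
The conditioning of the measurements thus enters the cost only through a logarithm.

Next we treat linear programs over the cone. Let $A$ have $N$ columns and at most $N$ rows, and let $\|A_0\|=1$. Suppose that
$$\max\ \langle A_0,X\rangle\quad\text{subject to}\quad A\mathbf BX=c,\quad X\succeq0,\quad\operatorname{tr}X\le1 \tag{5.1}$$
is feasible, with optimal value $\mathrm{OPT}$.

This form includes sparse constraints, since
$$e_ie_j^T+e_je_i^T=(e_i+e_j)(e_i+e_j)^T-e_ie_i^T-e_je_j^T .$$
Constraints supported on the diagonal and on $k$ off-diagonal pairs need only $N=m+k$. The objective $A_0$ may be dense.

**Corollary 5.2.** *Let $\varepsilon\in(0,1/2]$.*

1. *For a feasible problem (5.1), we can find $X\succeq0$ with $\operatorname{tr}X\le1$,*
$$\|A\mathbf BX-c\|\le\varepsilon\quad\text{and}\quad\langle A_0,X\rangle\ge\mathrm{OPT}-\varepsilon .$$
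*The expected cost is $\tilde O\big(\mathcal C\log((2+\|AB'\|+\|c\|)/\varepsilon)\big)$, where $B'$ is the matrix of $\mathbf B$ in an orthonormal basis of $\mathcal S_m$.*
2. *For the Max-Cut relaxation $\max\{\langle A_0,X\rangle\mid X\succeq0,\ X_{ii}=1\text{ for all }i\}$, with any $A_0\in\mathcal S_m$, we can find an exactly feasible matrix whose value is within $\varepsilon\|A_0\|$ of the optimum. The expected cost is $\tilde O(\mathcal C(m,m)\log\varepsilon^{-1})$.*

*Proof.* Up to a constant, the function
$$3\varepsilon^{-2}\|A\mathbf BX-c\|^2-\langle A_0,X\rangle$$
has the form (Q). Its value of $\Gamma$ is polynomially bounded in $\varepsilon^{-1}$, $\|AB'\|$ and $\|c\|$. Minimise it to absolute accuracy $\varepsilon$ by Corollary 5.1. The resulting value is at most $\varepsilon-\mathrm{OPT}$, which gives the bound on the objective. As $|\langle A_0,X\rangle|\le1$ and $|\mathrm{OPT}|\le1$, the penalty term is at most $3$. This gives the bound on the residual.

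For the second claim, normalise $\|A_0\|=1$. Apply the first claim to the constraints $X_{ii}=1/m$, with accuracy $\eta/m$, where $\eta:=\varepsilon/(4m)$. The diagonal entries of $X/(1+\eta)$ then lie in $[(1-2\eta)/m,\ 1/m]$. Raise them to $1/m$. The resulting matrix is feasible and lies within $3\eta$ of $X$, so its value is within $4\eta$ of the optimum. Multiplying it by $m$ completes the proof. ∎

**Conclusion.** With rank-one measurements, one scaling and factorisation can serve a decrease of the gap that would otherwise take $\sqrt\nu$ short steps. In classical arithmetic, the entire cost per digit falls to that of one Newton system, up to logarithms. With fast multiplication, we improve on $m^{\omega+1/2}$ for $N=O(m)$, but do not reach $m^\omega$. The constants and logarithmic factors were chosen for ease of proof. We have not analysed rounding errors or tested the method numerically.
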